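# A Short Proof of Strong Convergence for Inertial Subgradient Extragradient Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhu, Shan, and Yin stated strong convergence theorems for two inertial subgradient extragradient algorithms for a solvable, monotone, Lipschitz continuous variational inequality in a real Hilbert space. We give one short proof of both theorems, under their assumptions, with the step size tested at the extrapolated point. The proof uses a single recursion for the unsquared distance to the limit. It needs neither a preliminary boundedness argument nor the usual lemmas on real sequences. The printed step size rule tests at the current iterate instead. With that rule, we show that both theorems can fail, and that both hold if one coefficient is replaced by its positive part.

## 1. Introduction

Throughout, $S$ is a nonempty closed convex set in a real Hilbert space $H$, and $f\colon H\to H$ is an operator. The variational inequality problem is to

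$$\text{find } p\in S \text{ such that } \langle f(p),y-p\rangle\ge 0,\quad \forall y\in S. \tag{1}$$

We write $\mathrm{Sol}(S,f)$ for its set of solutions.

For monotone and Lipschitz continuous $f$, the classical method is Korpelevich's extragradient iteration [1],

$$x_k=P_S(u_k-\gamma f(u_k)),\qquad u_{k+1}=P_S(u_k-\gamma f(x_k)). \tag{2}$$

Censor, Gibali, and Reich [2] showed that the second projection can be taken onto the half-space

$$T_k=\{y\in H:\langle u_k-\gamma f(u_k)-x_k,\,y-x_k\rangle\le 0\}. \tag{3}$$

Dong, Jiang, and Gibali [3] added a variable step size $\gamma_k$ and the coefficient $\zeta_k$ of the projection and contraction method [4]:

$$u_{k+1}=P_{T_k}(u_k-\tau\zeta_k\gamma_k f(x_k)). \tag{4}$$

Wu, Zhu, Shan, and Yin [5] combined (4) with inertia, a step size rule of the type in [6], and either a Mann-type step or a viscosity step [7]. Their Theorems 1 and 2 assert strong convergence of the two resulting algorithms.

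The proofs known to us for such algorithms have three stages. First, an estimate of the distance to the limit gives boundedness by induction. Next, further recursions are derived for the squared distance. Finally, lemmas on real sequences are applied. In [5], and in the closely related work of Tan, Fan, and Li [8], these are the lemmas of Xu [9] and Maingé [10], and the argument splits into two cases. A lemma of Saejung and Yotkaew [11] packages the two cases in one statement. The shortest complete version we know is Sulaver's [12, Lemmas 2.1 and 2.2], for a viscosity iteration without inertia. It needs only one squared recursion, but retains all three stages.

We show that the estimate of the first stage is enough, provided that two things usually discarded from it are kept: the distance gained by the step (4), and the direction of the viscosity term. We use this estimate only at indices where the distance stays large and fails to drop by a prescribed amount. Along those indices it gives boundedness, then vanishing residuals, and then a contradiction. Inertia costs one triangle inequality, and the two algorithms are treated together.

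The statements in [5] need one correction. The step size rule there is printed with the iterate $u_k$, where the usual rule (see [8]) has the extrapolated point $v_k$. **Read literally, both theorems are false** (Example 1). We prove them for the usual rule, with an arbitrary initial step size (Theorem 1). We also prove them for the printed rule when $\zeta_k$ is replaced by $\max\{\zeta_k,0\}$ (Theorem 2).

Section 2 collects the standard facts that we use. Section 3 contains the algorithm, the convergence proof, and the treatment of the printed rule.

## 2. Preliminaries

The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence. Every bounded sequence in $H$ has a weakly convergent subsequence, and closed convex sets are weakly closed. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$\langle z-P_C(z),\,y-P_C(z)\rangle\le 0,\quad \forall z\in H,\ y\in C. \tag{5}$$

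These facts and Banach's contraction principle (see [13]) are the only results used without proof.

**Definition 1.** An operator $f\colon H\to H$ is *monotone* if $\langle f(y)-f(z),y-z\rangle\ge0$ for all $y,z\in H$. It is *$L$-Lipschitz continuous* if $\|f(y)-f(z)\|\le L\|y-z\|$ for all $y,z\in H$, and an *$L$-contraction* if moreover $0\le L<1$.

**Lemma 1** (Minty [14]). *Let $f$ be monotone and continuous. A point $q\in S$ lies in $\mathrm{Sol}(S,f)$ if and only if*

$$\langle f(y),y-q\rangle\ge0,\quad\forall y\in S. \tag{6}$$

*In particular, $\mathrm{Sol}(S,f)$ is closed and convex.*

*Proof.* A solution satisfies (6) by monotonicity. Conversely, apply (6) at $q+s(y-q)$ with $0<s\le1$, divide by $s$, and let $s\downarrow0$. Finally, each inequality in (6) defines a closed convex set of points $q$. □

## 3. Main Result

We assume the following conditions.

- (C1) $\mathrm{Sol}(S,f)\neq\emptyset$.
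- (C2) $f$ is monotone.
- (C3) $f$ is $L$-Lipschitz continuous for some $L>0$.

Let $g\colon H\to H$ be an $\alpha$-contraction. By Lemma 1 and Banach's principle, there is a unique point $p$ with $p=P_{\mathrm{Sol}(S,f)}\,g(p)$. Put $h=g(p)-p$. By (5),

$$\langle h,q-p\rangle\le0,\quad\forall q\in\mathrm{Sol}(S,f). \tag{7}$$

Fix $\sigma,\rho\in(0,1)$ and $\tau\in(0,2)$. Let $\theta_k,\lambda_k,\varepsilon_k\in(0,1)$ satisfy

$$\sum_k\theta_k=\infty,\qquad \varepsilon_k=o(\theta_k),\qquad \theta_k=o(\lambda_k),\qquad \theta_k+\lambda_k\le1\ \text{ for large }k. \tag{8}$$

In particular, $\theta_k\to0$.

**Algorithm 1.** Take any $u_0,u_1\in H$ and $\gamma_1>0$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Choose $\rho_k\in[0,\rho]$ with $\rho_k\|u_k-u_{k-1}\|\le\varepsilon_k$, and set
$$v_k=u_k+\rho_k(u_k-u_{k-1}).$$

*Step 2.* Set $x_k=P_S(v_k-\gamma_kf(v_k))$ and
$$\gamma_{k+1}=\min\Big\{\gamma_k,\ \frac{\sigma\|v_k-x_k\|}{\|f(v_k)-f(x_k)\|}\Big\}, \tag{9}$$
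with $\gamma_{k+1}=\gamma_k$ if the denominator vanishes.

*Step 3.* Set
$$\kappa_k=v_k-x_k-\gamma_k\big(f(v_k)-f(x_k)\big),\qquad \zeta_k=\frac{\langle v_k-x_k,\kappa_k\rangle}{\|\kappa_k\|^2},$$
with $\zeta_k=0$ if $\kappa_k=0$, and
$$T_k=\{y\in H:\langle v_k-\gamma_kf(v_k)-x_k,\,y-x_k\rangle\le0\},\qquad t_k=P_{T_k}\big(v_k-\tau\zeta_k\gamma_kf(x_k)\big).$$

*Step 4.* Set
$$u_{k+1}=\theta_kg(v_k)+(1-\theta_k-\lambda_k)v_k+\lambda_kt_k.$$

With the step size rule (9), the first algorithm of [5] is the case $g=0$, $\lambda_k\in[a,b]\subset(0,1)$. The second is the case $\lambda_k=1-\theta_k$. In both cases, (8) follows from the assumptions of [5], namely $\theta_k\to0$, $\sum_k\theta_k=\infty$, and $\varepsilon_k=o(\theta_k)$. Those algorithms stop if $x_k=v_k$, in which case $x_k$ solves (1) by (5). We simply let the iteration continue.

Write $d_k=\zeta_k\|\kappa_k\|$ and $r_k=\|v_k-t_k\|$. By (5) and the definition of $\kappa_k$,

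$$S\subset T_k=\{y\in H:\langle\kappa_k,y-x_k\rangle\le\gamma_k\langle f(x_k),y-x_k\rangle\}. \tag{10}$$

The next two lemmas are known in substance (see [3, 6] and [5, Lemma 6]). We prove them in full.

**Lemma 2.** *The step sizes $\gamma_k$ have a positive limit. There is a constant $c$ such that $\zeta_k\ge0$ and $\|v_k-x_k\|\le c\,d_k$ for all large $k$.*

*Proof.* The step sizes are nonincreasing and at least $\min\{\gamma_1,\sigma/L\}$. Hence they have a positive limit, and $\gamma_k/\gamma_{k+1}\to1$. Fix $s\in(\sigma,1)$. For large $k$, (9) gives $\gamma_k\|f(v_k)-f(x_k)\|\le s\|v_k-x_k\|$. Therefore $\zeta_k\geq 0$, $\|\kappa_k\|\le2\|v_k-x_k\|$, and

$$(1-s)\|v_k-x_k\|^2\le\langle v_k-x_k,\kappa_k\rangle=d_k\|\kappa_k\|\le2d_k\|v_k-x_k\|. \tag{11}$$

Take $c=2/(1-s)$. □

**Lemma 3.** *If $\zeta_k\ge0$, then*

$$\|v_k-p\|^2-\|t_k-p\|^2\ge(r_k-\tau d_k)^2+\tau(2-\tau)d_k^2. \tag{12}$$

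*Proof.* We omit the index $k$. Then

$$\begin{aligned}
\langle v-t,p-t\rangle&\le\tau\zeta\gamma\langle f(x),p-t\rangle&&\text{by (5), since }p\in T,\\
&\le\tau\zeta\gamma\langle f(x),x-t\rangle&&\text{by (6), since }x\in S,\\
&\le\tau\zeta\langle\kappa,x-t\rangle&&\text{by (10), since }t\in T,\\
&\le\tau dr-\tau d^2&&\text{since }\zeta\langle\kappa,v-t\rangle\le dr,\ \ \zeta\langle\kappa,v-x\rangle=d^2.
\end{aligned}$$

Insert this in the identity $\|v-p\|^2-\|t-p\|^2=r^2-2\langle v-t,p-t\rangle$. □

**Theorem 1.** *Under (C1)–(C3) and (8), the sequence $\{u_k\}$ of Algorithm 1 converges strongly to $p=P_{\mathrm{Sol}(S,f)}\,g(p)$. For $g=0$, the limit is the solution of (1) of least norm.*

*Proof.* Put

$$\beta=1-\alpha,\qquad a_k=\|u_k-p\|,\qquad D_k=\|v_k-p\|-\|t_k-p\|.$$

We consider only $k$ so large that Lemma 2 applies and $\theta_k+\lambda_k\le1$. Then $D_k\ge0$ by Lemma 3. Suppose, for a contradiction, that there is $\delta>0$ with $a_k>\delta$ for infinitely many $k$.

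*Claim 1. The following set is infinite:*

$$K=\big\{k:\ a_{k+1}>\max\{\delta,\ a_k-\tfrac12\beta\delta\theta_k\}\big\}.$$

Otherwise $a_{k+1}\le\max\{\delta,a_k-\frac12\beta\delta\theta_k\}$ for all $k\ge N$, say. If $a_k\le\delta$ for one such $k$, all later terms would be at most $\delta$, which is excluded. So $a_{k+1}\le a_k-\frac12\beta\delta\theta_k$ for all $k\ge N$. This is impossible, since $a_k\ge0$ and $\sum_k\theta_k=\infty$.

*Claim 2. For $k\in K$, the unit vector $e_k=(u_{k+1}-p)/a_{k+1}$ satisfies*

$$\beta\|v_k-p\|+\frac{\lambda_k}{\theta_k}D_k\le\frac{\beta\delta}{2}+\frac{\varepsilon_k}{\theta_k}+\langle h,e_k\rangle. \tag{13}$$

By Step 4,

$$u_{k+1}-p=\theta_k\big(g(v_k)-g(p)\big)+(1-\theta_k-\lambda_k)(v_k-p)+\lambda_k(t_k-p)+\theta_kh.$$

Take the inner product with $e_k$ and apply the Cauchy–Schwarz inequality to the first three terms:

$$a_{k+1}\le(1-\beta\theta_k)\|v_k-p\|-\lambda_kD_k+\theta_k\langle h,e_k\rangle.$$

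On the other hand, $k\in K$ and $\|v_k-u_k\|\le\varepsilon_k$ give

$$a_{k+1}>\|v_k-p\|-\varepsilon_k-\tfrac12\beta\delta\theta_k.$$

Comparing the two bounds and dividing by $\theta_k$ proves (13).

From now on, all limits are taken along $K$.

*Claim 3. After passing to an infinite subset of $K$, we have $u_{k+1}-v_k\to0$ and $v_k\rightharpoonup q$ for some $q\in\mathrm{Sol}(S,f)$.*

The right side of (13) is bounded, and both terms on the left are nonnegative. So $\{v_k\}_{k\in K}$ is bounded and $D_k=O(\theta_k/\lambda_k)\to0$. The left side of (12) is at most $2\|v_k-p\|D_k$, so $d_k\to0$ and $r_k\to0$. Consequently,

$$u_{k+1}-v_k=\theta_k\big(g(v_k)-v_k\big)+\lambda_k(t_k-v_k)\to0.$$

Also $v_k-x_k\to0$ by Lemma 2, and then $\kappa_k\to0$ by (C3).

Pass to an infinite subset of $K$ along which $v_k\rightharpoonup q$. Then $x_k\rightharpoonup q$, so $q\in S$. For $y\in S$, (10) and monotonicity give

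$$\langle\kappa_k,y-x_k\rangle\le\gamma_k\langle f(y),y-x_k\rangle.$$

Since $\lim\gamma_k>0$, we obtain $\langle f(y),y-q\rangle\ge0$ in the limit. By Lemma 1, $q\in\mathrm{Sol}(S,f)$, which proves the claim.

By Claim 3 and (7), $\langle h,u_{k+1}-p\rangle\to\langle h,q-p\rangle\le0$. Since $a_{k+1}>\delta$ on $K$ and $u_{k+1}-v_k\to0$, it follows that

$$\limsup\,\langle h,e_k\rangle\le0,\qquad \liminf\|v_k-p\|\ge\delta.$$

Now (13) yields $\beta\delta\le\beta\delta/2$, a contradiction. □

This proves both theorems of [5] for the rule (9). The rest of the section concerns the rule as printed in [5],

$$\gamma_{k+1}=\min\Big\{\gamma_k,\ \frac{\sigma\|u_k-x_k\|}{\|f(u_k)-f(x_k)\|}\Big\}, \tag{14}$$

again with $\gamma_{k+1}=\gamma_k$ if the denominator vanishes. In [5, Lemma 5], positivity of $\zeta_k$ is deduced from $\gamma_k\le\sigma/L$. However, the rule guarantees only the lower bound $\gamma_k\ge\min\{\gamma_1,\sigma/L\}$, and $\zeta_k$ can be negative infinitely often.

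**Example 1.** Let $H=\mathbb R$, $S=[0,\infty)$, and $f(y)=1+2\min\{y,0\}$. Then (C1)–(C3) hold and $\mathrm{Sol}(S,f)=\{0\}$. Use the rule (14) with

$$g=0,\quad \tau=\gamma_1=1,\quad \sigma=\rho=\tfrac12,\quad u_0=u_1=\tfrac12,\quad \theta_k=\tfrac1{k+4},\quad\varepsilon_k=\theta_k^2.$$

Take $\lambda_k=3/4$ for the first algorithm of [5], or $\lambda_k=1-\theta_k$ for the second. Let $\rho_k$ be the largest admissible value if that makes $v_k<0$, and let $\rho_k=0$ otherwise.

We show by induction that $\gamma_k=1$, that $0\le u_k<1$, and that $u_{k-1}>0$ whenever $u_k=0$. These properties imply that either $v_k=u_k\in(0,1)$ or $-\varepsilon_k\le v_k<0$. In both cases $v_k-f(v_k)=|v_k|-1<0$, so

$$x_k=0,\qquad T_k=S,\qquad \kappa_k=|v_k|,\qquad\zeta_k=\operatorname{sign}v_k.$$

Since $f(u_k)=f(x_k)$, we get $\gamma_{k+1}=1$. Moreover:

- If $v_k>0$, then $t_k=0$ and $0\le u_{k+1}\le u_k/4$.
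- If $v_k<0$, then $t_k=1+v_k$ and $u_{k+1}=\lambda_k+(1-\theta_k)v_k\in(\frac12,1)$.

This completes the induction. It also shows that the stopping test $x_k=v_k$ is never met.

Suppose that $v_k>0$ for all large $k$. Then $u_k$ decays geometrically, so $\rho_k=1/2$ is eventually admissible. But $u_k+\frac12(u_k-u_{k-1})\le-u_{k-1}/8<0$, so our choice of $\rho_k$ gives $v_k<0$, a contradiction. Thus $u_k>1/2$ infinitely often, and $\{u_k\}$ does not converge to the only solution.

Negative values of $\zeta_k$ are the only obstruction.

**Theorem 2.** *Assume (C1)–(C3) and (8). In Algorithm 1, replace (9) by (14), and replace $\zeta_k$ by $\max\{\zeta_k,0\}$. Then $u_k\to p$.*

*Proof.* Define $d_k$ using the truncated coefficient. Lemma 3 remains valid, because truncation preserves the identity $\zeta_k\langle\kappa_k,v_k-x_k\rangle=d_k^2$. As before, $\gamma_k$ has a positive limit. Fix $s\in(\sigma,1)$ and put $M=1+\gamma_1L$. For large $k$, (14) and $\|u_k-v_k\|\le\varepsilon_k$ give

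$$\gamma_k\|f(v_k)-f(x_k)\|\le s\|u_k-x_k\|+\gamma_1L\varepsilon_k\le s\|v_k-x_k\|+M\varepsilon_k.$$

In place of (11), we obtain

$$(1-s)\|v_k-x_k\|^2-M\varepsilon_k\|v_k-x_k\|\le\langle v_k-x_k,\kappa_k\rangle\le d_k\|\kappa_k\|\le Md_k\|v_k-x_k\|.$$

Hence $(1-s)\|v_k-x_k\|\le M(d_k+\varepsilon_k)$. So $d_k\to0$ along a subsequence still forces $v_k-x_k\to0$ along it, and the proof of Theorem 1 applies unchanged. □

**Remark 1.** The proofs use only large indices. Hence the algorithms of [5], with the printed rule and no truncation, converge to $p$ on every infinite run in which $\zeta_k\ge0$ eventually. This holds whenever $\gamma_1L\le1$, which includes the regime $\gamma_k\le\sigma/L$ used in the proofs of [5].

**Remark 2.** The idea of examining indices at which the distance fails to decrease comes from [10, 11], and an elementary threshold argument related to Claim 1 appears in [15, Lemma 3.1]. Pairing with $e_k$ is the unsquared form of the familiar inequality $\|y+z\|^2\le\|y\|^2+2\langle z,y+z\rangle$. A condition of the form $\theta_k=o(\lambda_k)$ occurs, for a different iteration, in [12, Theorem 4.1]. The simplification here is that (13), on the single set $K$, replaces the boundedness induction, the squared recursions, and the scalar convergence lemma.
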